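\documentclass[a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Exact solvability of stabilized sequential quadratic programming subproblems in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the strict Robinson constraint qualification and the second-order sufficient condition, the stabilized sequential quadratic programming (SQP) method in Banach spaces converges quadratically when its subproblems are solved approximately. This paper asks whether the subproblems have exact solutions. We show that they may have no Karush-Kuhn-Tucker (KKT) point for a dense set of iterates near the solution, even when a quadratic form is minimized over the nonnegative cone of $L^2(0,1)$. For ordinary SQP, the failure can occur on an open dense set. Stabilization restores solvability generically: if the second derivative of the constraint mapping is compact, the subproblem has a local optimum for all nearby iterates outside a meager set. For the nonnegative cone of a separable $L^2$ space, KKT points always exist if and only if the measure is purely atomic. They also always exist for a class of optimal control problems whose subproblems may have no local optimum.
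\end{abstract}

\section{Introduction}
This paper concerns Newton-type methods for the problem
\begin{align}\label{main}
\mathop{\mbox{minimize}}_{x\in X}\quad f(x)\qquad \mbox{subject to}\quad G(x)\in K.
\end{align}
Here $f\colon X\to\R$ and $G\colon X\to Y$ are $C^2$ mappings on a real Banach space $X$, and $K\neq\emptyset$ is a closed convex subset of a real Hilbert space $Y$. A typical instance is an optimal control problem in which $K$ describes pointwise bounds in $L^2$.

Sequential quadratic programming (SQP) methods replace \eqref{main} by a sequence of quadratic subproblems. Their local analysis has two parts: the subproblems must have solutions, and these solutions must reduce the error. The subproblems are generally nonconvex, but in finite dimensions compactness settles the first part. Bonnans~\cite{Bo94} thereby proved fast convergence of ordinary SQP for nonlinear programs under uniqueness of the multiplier and the second-order sufficient condition (SOSC). For the stabilized method of Wright~\cite{Wr98} and Hager~\cite{Ha99}, the SOSC alone suffices~\cite{FeSo10}; see~\cite{HaSa26} for a recent extension to composite problems.

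In infinite dimensions, solvability has been obtained from additional assumptions. Alt~\cite{Al90} used a strong second-order condition. Uihlein and Wollner~\cite{UiWo23} treated the stabilized method under a strengthened SOSC, with a Fredholm constraint derivative and a finitely generated cone. Cibulka et al.~\cite{CDK18} derived rates for Newton sequences from strong metric subregularity, which by itself does not provide such sequences. The two works closest to ours are~\cite{Wa22,Ya26}. Yamakawa~\cite{Ya26} proved quadratic convergence of stabilized SQP for \eqref{main} under the strict Robinson constraint qualification (SRCQ) and the SOSC. He observed that exact solvability is not guaranteed and worked with approximate optima instead. Wachsmuth~\cite{Wa22} gave a problem satisfying the SOSC, on the cone $\{(t,u)\in\R\times L^2(0,1);\,|u|\le t\}$, for which arbitrarily small linear perturbations have no local optimum. His perturbed problems do have Karush-Kuhn-Tucker (KKT) points, namely with $u=0$. Since a Newton step only requires a KKT point of the subproblem, neither work decides whether the step exists.

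Our purpose is to decide this under the assumptions of~\cite{Ya26}, and to find out whether stabilization affects the answer. We obtain the following results for iterates near the solution.
\begin{itemize}
\item On the nonnegative cone of $L^2(0,1)$, the stabilized subproblem can lack KKT points for a dense set of iterates, and the ordinary subproblem for an open dense set (Theorem~\ref{thm:no}).
\item For every $K$, an arbitrarily small change in the center of the stabilization term yields a local optimum. If $G''$ is compact, no change is needed outside a meager set of iterates (Theorem~\ref{thm:generic}). This covers the example in which ordinary SQP fails on an open dense set.
\item For the nonnegative cone of a separable $L^2$ space, the stabilized subproblems always have KKT points if and only if the measure is purely atomic (Theorem~\ref{thm:atomic}).
\item For box constraints in $L^2$, they always have KKT points if the Hessian of the Lagrangian and $G'$ are compact perturbations of constant matrices, the first one nonsingular (Theorem~\ref{thm:control}). No weak lower semicontinuity is assumed.
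\end{itemize}
The first result includes an unsolvable linear complementarity problem on $L^2_+(0,1)$ with a self-adjoint, uniformly strictly copositive operator. Existence theorems in Hilbert spaces, such as those in~\cite{CaZa02}, impose compactness or generalized monotonicity, and we know of no earlier example of this kind.

Section~\ref{sec:pre} collects notation and known results. Section~\ref{sec:sqp} recalls the subproblems and reduces the stabilized one to an unconstrained problem. Section~\ref{sec:main} proves the results above, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation and tools}
We write $\langle\cdot,\cdot\rangle$ for dual pairings, $(\cdot,\cdot)$ for inner products, $B_X$ for the closed unit ball, and $a_+=\max\{a,0\}$. The projector onto $K$ and its tangent and normal cones are $P_K$, $\mathcal T_K$, and $\N_K$. For functions, $u\cdot w$ is the pointwise product, and inequalities hold almost everywhere. A $\delta$-minimizer is a feasible point whose value exceeds the infimum by at most $\delta$. A property holds \emph{generically} in an open subset of a Banach space if it holds on a dense $G_\delta$ subset. The letter $C$ denotes constants that may change from line to line.

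Besides Ekeland's principle and the Leray-Schauder degree, we use three known results.
\begin{description}
\item[{\rm (T1)}] Every nonzero separable $L^2$ space over a nonatomic $\sigma$-finite measure is isometrically order isomorphic to $L^2(0,1)$. This follows from Carath\'eodory's isomorphism theorem for measure algebras.
\item[{\rm (T2)}] A Lipschitz function on an open subset of a Hilbert space has a proximal, and hence a Fr\'echet, subgradient at a dense set of points~\cite[Theorem~1.3.1]{CLSW98}.
\item[{\rm (T3)}] Let $\Omega$ be a finite nonatomic measure space. A lower semicontinuous multifunction from a separable metric space to $L^1(\Omega;\R^n)$ with nonempty closed decomposable values has a continuous selection~\cite[Theorem~3]{BrCo88}. A set is decomposable if, with $h$ and $h'$, it contains $1_Eh+1_{\Omega\setminus E}h'$ for each measurable $E$.
\end{description}

\subsection{Optimality conditions}
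Put $V=X\times Y$ and $L(v)=f(x)+(\lambda,G(x))$ for $v=(x,\lambda)\in V$. A KKT point of \eqref{main} is a point with $L_x(v)=0$ and $\lambda\in\N_K(G(x))$, or equivalently a zero of
\[
\sigma(v)=\|L_x(v)\|+\|G(x)-P_K(G(x)+\lambda)\|.
\]
For a KKT point $\bar v=(\bar x,\bar\lambda)$, we abbreviate $\bar y=G(\bar x)$, $\bar A=G'(\bar x)$, $\bar H=L_{xx}(\bar v)$, and $T=\mathcal T_K(\bar y)$.

\begin{definition}
The SRCQ at $\bar v$ is the condition $0\in{\rm int}(\bar y+\bar AX-K_0)$, where $K_0=\{y\in K;\,(\bar\lambda,y-\bar y)=0\}$.
\end{definition}

\begin{definition}
The SOSC at $\bar v$ requires constants $c_0,\eta>0$ such that $\langle\bar Hh,h\rangle\ge c_0\|h\|^2$ whenever $\bar Ah\in T$ and $\langle f'(\bar x),h\rangle\le\eta\|h\|$.
\end{definition}

By \cite[Theorems~2.70 and 2.87]{BoSh00} and positive homogeneity, the SRCQ provides $\varepsilon_0,\kappa>0$ such that
\begin{gather}
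\varepsilon_0B_Y\subset\bar y+\bar AB_X-K_0,\label{open}\\
\dist(h,\bar A^{-1}T)\le\kappa\dist(\bar Ah,T)\quad(h\in X).\label{reg}
\end{gather}
If the SOSC also holds, then \cite[Propositions~1 and 2]{Ya26}, the first of which rests on~\cite{KaSt18}, give
\begin{align}\label{eb}
C^{-1}\|v-\bar v\|\le\sigma(v)\le C\|v-\bar v\|\quad\mbox{for $v$ near $\bar v$}.
\end{align}

\section{Stabilized SQP subproblems}\label{sec:sqp}
Let $v=(x,\lambda)$ satisfy $\sigma(v)>0$. The stabilized subproblem with center $\lambda'\in Y$ is
\begin{align*}
{\rm P}(v,\lambda')\qquad
\begin{aligned}
&\mathop{\mbox{minimize}}_{(d,\mu)\in V}&&\langle f'(x),d\rangle+\tfrac12\langle L_{xx}(v)d,d\rangle+\tfrac{\sigma(v)}2\|\mu\|^2\\
&\mbox{subject to}&&G(x)+G'(x)d-\sigma(v)(\mu-\lambda')\in K.
\end{aligned}
\end{align*}
The method of~\cite{Ya26} uses ${\rm P}(v):={\rm P}(v,\lambda)$ and moves to $(x+d,\mu)$. At a KKT point, the multiplier of the constraint equals $\mu$. We therefore identify KKT points of ${\rm P}(v,\lambda')$ with solutions $(d,\mu)$ of
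\begin{align}\label{newton}
f'(x)+L_{xx}(v)d+G'(x)^*\mu=0,\qquad \mu\in\N_K\bigl(G(x)+G'(x)d-\sigma(\mu-\lambda')\bigr)
\end{align}
with $\sigma=\sigma(v)$. For $\sigma=0$, this is the KKT system of the ordinary SQP subproblem, denoted by ${\rm P}_0(v)$.

Fix a KKT point $\bar v$ of \eqref{main}. To eliminate $\mu$, we use the variable $h=x+d-\bar x$ and the data
\begin{align}\label{data}
\begin{gathered}
H=L_{xx}(v),\qquad A=G'(x),\qquad \sigma=\sigma(v),\\
g=L_x(x,\bar\lambda)+H(\bar x-x),\qquad \ell=\lambda'+\sigma^{-1}\bigl(G(x)+A(\bar x-x)-\bar y\bigr).
\end{gathered}
\end{align}
The constraint becomes $\bar y+Ah+\sigma\ell-\sigma\mu\in K$. Define
\begin{align}\label{psi}
\begin{gathered}
y(h)=P_K(\bar y+Ah+\sigma\ell),\qquad \mu(h)=\ell+\sigma^{-1}(\bar y+Ah-y(h)),\\
\psi(h)=\langle g-A^*\bar\lambda,h\rangle+\tfrac12\langle Hh,h\rangle+\tfrac1{2\sigma}\dist(\bar y+Ah+\sigma\ell,K)^2.
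\end{gathered}
\end{align}
For fixed $h$, the optimal $\mu$ is $\mu(h)$, and the resulting objective is $\psi(h)$ up to a constant. The function $\psi$ is $C^1$, and
\[
\psi'(h)=g+Hh+A^*(\mu(h)-\bar\lambda),\qquad \mu(h)\in\N_K(y(h)).
\]
Thus KKT points and local optima of ${\rm P}(v,\lambda')$ correspond to critical points and local minimizers of $\psi$, respectively. We will also use \eqref{psi} for data other than \eqref{data}, always with $H$ symmetric and $\sigma>0$.

\section{Solvability analysis}\label{sec:main}
We work under the hypotheses of~\cite{Ya26}, for a KKT point $\bar v$ of \eqref{main}:
\begin{description}
\item[{\rm (A1)}] $\bar v$ satisfies the SRCQ;
\item[{\rm (A2)}] $\bar v$ satisfies the SOSC;
\item[{\rm (A3)}] $f''$ and $G''$ are Lipschitz continuous near $\bar x$.
\end{description}
They are verified for the examples of Section~\ref{sec:no} and assumed in all later statements.

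\subsection{Subproblems without KKT points}\label{sec:no}
We first build an unsolvable complementarity problem with a triangular operator. It encodes a recursion that combines Alspach's fixed-point-free map~\cite{Al81} with the random signs of Tsirelson's equation~\cite{Yo92}.

Equip $\Sigma=\{-1,1\}^{\mathbb N}$ with the fair coin-tossing measure. For $\omega=(\omega_1,\omega_2,\dots)$, put $\omega'=(\omega_2,\omega_3,\dots)$. Let $Z$ be the space of sequences $u=(u_k)_{k\ge0}$ in $L^2(\Sigma)$ with $\|u\|^2=\sum_k2^{-k}\|u_k\|^2<\infty$. It is a separable $L^2$ space over a finite nonatomic measure, so it contains the constant function $\one$. Define a bounded operator $B$ on $Z$ by
\[
(Bu)_{2n}(\omega)=\begin{cases}2u_{2n+1}(\omega')&\mbox{if }\omega_1=1,\\ 2u_{2n+2}(\omega')&\mbox{if }\omega_1=-1,\end{cases}
\qquad (Bu)_{2n+1}(\omega)=u_{2n+2}(\omega)\qquad(n\ge0).
\]

\begin{lemma}\label{lem:M}
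The operator $M=I+B$ has the following properties:
\begin{itemize}
\item[(i)] $(Mu,u)\ge\|u\|^2$ for $u\ge0$;
\item[(ii)] if $z\cdot M^*z\le0$, then $z=0$;
\item[(iii)] no $u\in Z$ satisfies $u\ge0$, $Mu-\one\ge0$, and $u\cdot(Mu-\one)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Item (i) holds because $B$ preserves nonnegativity.

The component $(Bu)_k$ depends only on the $u_j$ with $j>k$, so $(B^*z)_k$ depends only on the $z_j$ with $j<k$. If these vanish, then $z_k\cdot(M^*z)_k=z_k^2$. Induction on $k$ gives (ii).

A solution in (iii) would satisfy $u=(\one-Bu)_+$. Hence $0\le u\le\one$ and $u_{2n+1}=1-u_{2n+2}$. Put $a_n=1-2u_{2n}$, so that $|a_n|\le1$. For either value of $\omega_1$, we have $u_{2n}(\omega)=(-\omega_1a_{n+1}(\omega'))_+$, that is,
\begin{align}\label{rec}
a_n(\omega)=1-|a_{n+1}(\omega')|+\omega_1a_{n+1}(\omega').
\end{align}
Since $\omega_1$ has mean zero and is independent of $\omega'$,
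\[
\|a_n\|^2=\bigl\|1-|a_{n+1}|\bigr\|^2+\|a_{n+1}\|^2.
\]
Summation shows that $\|1-|a_n|\|\to0$, and so $\|a_n\|\to1$. The sequence $\|a_n\|$ is also nonincreasing and at most $1$. Therefore $|a_n|=1$ for all $n$, and \eqref{rec} yields
\[
a_0(\omega)=\omega_1\cdots\omega_n\,a_n(\omega_{n+1},\omega_{n+2},\dots)\quad(n\ge1).
\]
Integration in $\omega_n$ shows that $a_0$ is orthogonal to every function of $\omega_1,\dots,\omega_{n-1}$. As $n$ is arbitrary, $a_0=0$, which contradicts $|a_0|=1$.
\end{proof}

Next we pass to a symmetric problem, each of whose KKT points would solve this complementarity problem. The construction adapts the implicit Lagrangian of Mangasarian and Solodov~\cite{MaSo93}. The sign argument at the end is the one used for row sufficient matrices in~\cite{CPV89}.

\begin{lemma}\label{lem:H}
There are $c_0>0$ and bounded families of self-adjoint operators $H_\sigma$ on $Z^2$ and vectors $e_\sigma\in Z^2$, $\sigma\in[0,\frac12]$, such that $(H_\sigma\zeta,\zeta)\ge c_0\|\zeta\|^2$ for $\zeta\ge0$, while for every $t>0$ the system
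\begin{align}\label{block}
H_\sigma\xi+\mu=0,\qquad\mu\in\N_{Z^2_+}(\xi+te_\sigma-\sigma\mu)
\end{align}
has no solution $(\xi,\mu)$.
\end{lemma}

\begin{proof}
Let $Q$ exchange the two components of $Z^2$. Put $\beta=(1-\sigma^2)^{-1}\le\frac43$ and
\[
J=(Q-\sigma I)^{-1}=\beta(Q+\sigma I).
\]
Then $\|J\|\le2$ and $\|J^{-1}\|\le\frac32$. Define $F\colon Z^2\to Z$ by $F(w,u)=w-Mu$, so that $F^*z$ has components $z$ and $-M^*z$. With $\gamma=1/(8\|F\|^2)\le\frac18$, set
\[
H_\sigma=J+\gamma JF^*FJ,\qquad e_\sigma=-\gamma H_\sigma^{-1}JF^*\one.
\]
Since $\|H_\sigma-J\|\le\frac12$, the inverse exists and has norm at most $6$.

Let $\zeta\ge0$, and let $w,u\ge0$ be the first and second components of $J\zeta$. Then
\[
(u,w)_Z=\beta^2\bigl[(1+\sigma^2)(\zeta_1,\zeta_2)_Z+\sigma\|\zeta\|^2\bigr]\le\beta(J\zeta,\zeta).
\]
Lemma~\ref{lem:M}(i) also gives $(u,w)_Z\ge\|u\|^2-\|u\|\,\|w-Mu\|$. Hence
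\[
(H_\sigma\zeta,\zeta)\ge\gamma\bigl[(u,w)_Z+\|w-Mu\|^2\bigr]\ge\tfrac\gamma2\bigl[\|u\|^2+\|w-Mu\|^2\bigr]\ge c_0\|\zeta\|^2,
\]
with $c_0$ independent of $\sigma$.

Suppose that \eqref{block} has a solution. By scaling, we may take $t=1$. Put
\[
\pi=-\mu,\qquad\zeta=\xi+e_\sigma,\qquad y=\zeta+\sigma\pi,\qquad z=\gamma(FJ\zeta+\one).
\]
The inclusion in \eqref{block} says that $\pi,y\ge0$ and $\pi_i\cdot y_i=0$ for $i=1,2$. The equation says that $\pi=J\zeta+JF^*z$. Applying $J^{-1}=Q-\sigma I$ gives $F^*z=Q\pi-y$, that is,
\[
z=\pi_2-y_1,\qquad -M^*z=\pi_1-y_2.
\]
Multiplying these identities, we obtain
\[
-z\cdot M^*z=\pi_1\cdot\pi_2+y_1\cdot y_2\ge0.
\]
By Lemma~\ref{lem:M}(ii), $z=0$. It follows that $\pi_1\cdot\pi_2=0$, $\pi=J\zeta$, and $F\pi+\one=0$. The last equality reads $\pi_1=M\pi_2-\one$. Thus $u=\pi_2$ contradicts Lemma~\ref{lem:M}(iii).
\end{proof}

The case $\sigma=0$ is the complementarity problem mentioned in the introduction. Since $\sigma(v)$ varies with the iterate, we take a direct sum over many values of $\sigma$.

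\begin{theorem}\label{thm:no}
Let $Y=L^2(0,1)$ and $K=L^2_+(0,1)$. There are problems of each of the following two kinds that satisfy (A1)--(A3) at $\bar v=0$.
\begin{itemize}
\item[(i)] $X=Y$, $G$ is the identity, $f$ is a quadratic form, and ${\rm P}(v)$ has no KKT point for a dense set of $v$ in a neighborhood of $\bar v$.
\item[(ii)] $X=\R\times Y$, $f$ and $G$ are quadratic, $G'(x)$ is surjective for all $x$, and $G''$ has one-dimensional range. For every $v=((\tau,\zeta),\lambda)$ near $\bar v$ with $\tau\ne0$, problem ${\rm P}_0(v)$ has no KKT point. Moreover, the points at which ${\rm P}(v)$ has no KKT point are dense among the $v$ near $\bar v$ with $\lambda\le0$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\{\sigma_j\}$ list every rational number in $[0,\frac12]$ infinitely often. By (T1), we may identify $Y$ with the Hilbert sum of countably many copies of $Z^2$, and $K$ with its nonnegative cone. We write $\lambda^j$ for the $j$th block of $\lambda$. The operator $H=\bigoplus_jH_{\sigma_j}$ is bounded and self-adjoint, and
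\begin{align}\label{cop}
(Hy,y)\ge c_0\|y\|^2\quad(y\in K).
\end{align}
In both examples below, (A1) follows from the surjectivity of $G'(0)$, (A2) follows from \eqref{cop}, and (A3) is evident.

(i) Let $f(x)=\frac12(Hx,x)$. With $\xi=x+d$, the KKT system of ${\rm P}(v)$ is
\[
H\xi+\mu=0,\qquad\mu\in\N_K(\xi+\sigma(v)\lambda-\sigma(v)\mu),
\]
and it splits into blocks. By Lemma~\ref{lem:H}, it is unsolvable if, for some $j$, we have $\sigma(v)=\sigma_j>0$ and $\lambda^j$ is a positive multiple of $e_{\sigma_j}$.

Here $\sigma(\cdot)$ is continuous and positively homogeneous, and by \eqref{eb} it vanishes only at $0$. Given $v$ with $0<\sigma(v)<\frac12$, choose a rational $s\in(0,\frac12)$ close to $\sigma(v)$. Choose a large $j$ with $\sigma_j=s$, and replace $\lambda^j$ by a small positive multiple of $e_s$. The resulting point $v'$ is as close to $v$ as we wish, and so is $sv'/\sigma(v')$. At the latter point the system is unsolvable.

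(ii) Let $e=(2^{-j}e_{\sigma_j})_j\in Y$, and put
\[
f(\tau,\zeta)=\tfrac12\tau^2+\tfrac12(H\zeta,\zeta),\qquad G(\tau,\zeta)=\zeta-\tau^2e.
\]
Let $v$ and $\sigma\ge0$ be small, with $\tau\ne0$. Write $d=(\theta,\xi-\zeta)$ and $t=-\tau^2-2\tau\theta$. System \eqref{newton} with $\lambda'=\lambda$ becomes
\begin{align}\label{ex2}
\theta+\tau=2(\lambda,e)\theta+2\tau(\mu,e),\qquad H\xi+\mu=0,\qquad\mu\in\N_K(\xi+k),
\end{align}
where $k=te+\sigma\lambda-\sigma\mu$.

We claim that every solution has $t>0$. The point $y=\xi+k\in K$ is orthogonal to $\mu=-H\xi$, so \eqref{cop} gives $c_0\|y\|^2\le(Hk,y)$. Hence $\|\mu\|\le C\|k\|$, and for small $\sigma$ this implies $\|\mu\|\le C(|t|+\|\lambda\|)$. For small $v$, the first equation of \eqref{ex2} then yields
\[
|\theta+\tau|\le C\|\lambda\|\,|\theta|+C|\tau|\bigl(\tau^2+|\tau||\theta|+\|\lambda\|\bigr)\le\tfrac18(|\theta|+|\tau|).
\]
Thus $|\theta+\tau|\le\frac27|\tau|$, and $t=\tau^2-2\tau(\theta+\tau)>0$.

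By Lemma~\ref{lem:H}, system \eqref{ex2} is therefore unsolvable if $\sigma_j=\sigma$ and $\sigma\lambda^j=0$ for some $j$. Taking $\sigma=0$ proves the assertion on ${\rm P}_0(v)$.

Likewise, ${\rm P}(v)$ has no KKT point if $\tau\ne0$, only finitely many $\lambda^j$ are nonzero, and $\sigma(v)$ is rational. The first two conditions can be met by a small change of $v$ that preserves $\lambda\le0$. For the third, note from the definition of $\sigma(\cdot)$ that $s\mapsto\sigma(sv)/s$ is Lipschitz on $(0,1]$ with constant $C\|v\|^2$. Together with \eqref{eb}, this gives $\sigma(sv)<\sigma(v)$ for small $v$ and $0<s<1$. By continuity, $\sigma(sv)$ is rational for some $s$ arbitrarily close to $1$.
\end{proof}

\subsection{Basic estimates}
We return to the general problem. The existence results rest on the following coercivity property of a pair $(H,A)$ at a point $h\in X$:
\begin{align}\label{coer}
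\langle Hh,h\rangle+(\bar\lambda,\bar y-y)+\rho\|\bar y+Ah-y\|^2\ge c\|h\|^2\quad\mbox{for all }y\in K.
\end{align}

\begin{lemma}\label{lem:coer}
There are $c,\rho,\nu>0$ such that
\begin{align}\label{hom}
\langle\bar Hh,h\rangle+\rho\dist(\bar Ah,T)^2+\rho\langle f'(\bar x),h\rangle_+^2\ge c\|h\|^2\quad(h\in X),
\end{align}
and such that $(L_{xx}(v),G'(x))$ satisfies \eqref{coer} on $\nu B_X$ for all $v$ near $\bar v$. Moreover, $X$ is isomorphic to a Hilbert space, and hence reflexive.
\end{lemma}

\begin{proof}
If \eqref{hom} fails for all $c$ and $\rho$, there are unit vectors $h_k$ with $\dist(\bar Ah_k,T)\to0$, $\langle f'(\bar x),h_k\rangle_+\to0$, and $\limsup\langle\bar Hh_k,h_k\rangle\le0$. By \eqref{reg}, there are $h_k'$ with $\bar Ah_k'\in T$ and $h_k'-h_k\to0$. They contradict (A2).

Given $h$ and $y\in K$, put $u=\bar y+\bar Ah-y$, $a=\langle f'(\bar x),h\rangle_+$, and $b=(\bar\lambda,\bar y-y)\ge0$. Then $\dist(\bar Ah,T)\le\|u\|$ and $\langle f'(\bar x),h\rangle=b-(\bar\lambda,u)$. Hence $a^2\le ab+a\|\bar\lambda\|\|u\|$, which gives $a^2\le2ab+\|\bar\lambda\|^2\|u\|^2$. Choose $\nu$ with $2\rho\nu\|f'(\bar x)\|\le1$. Then \eqref{hom} implies \eqref{coer} for $(\bar H,\bar A)$ on $\nu B_X$, with $\rho$ replaced by $\rho(1+\|\bar\lambda\|^2)$. After doubling this constant and halving $c$, the inequality holds for all pairs near $(\bar H,\bar A)$. These changes preserve \eqref{hom}.

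Finally, taking $y=\bar y$ shows that $\langle\bar Hh,h\rangle+\rho\|\bar Ah\|^2$ is the square of an equivalent Hilbert norm.
\end{proof}

We fix this $\nu$, and call a KKT point or local optimum $(d,\mu)$ of a subproblem \emph{localized} if $\|x+d-\bar x\|\le\nu$. We put
\[
U=\{v\in V;\ 0<\|v-\bar v\|<r\},
\]
where $r>0$ is taken sufficiently small in each statement below. By Taylor's formula, (A3), and \eqref{eb}, there is $m>0$ such that the data \eqref{data} satisfy
\begin{align}\label{bounds}
\|g\|\le m\sigma^2,\qquad\|\ell-\bar\lambda\|\le m\sigma
\end{align}
whenever $v\in U$ and $\|\lambda'-\lambda\|<\sigma(v)$.

\begin{lemma}\label{lem:radial}
Given $c,\rho,m>0$, there are $\bar\sigma,C>0$ with the following property. If the data in \eqref{psi} satisfy \eqref{bounds} and $\sigma\le\bar\sigma$, and \eqref{coer} holds at $h$, then
\[
\langle\psi'(h),h\rangle\ge\tfrac c2\|h\|^2-C\sigma^3,
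\]
and the right-hand side is positive when $\|h\|\ge\nu/2$.
\end{lemma}

\begin{proof}
Write $y=y(h)$, $\mu=\mu(h)$, and $u=\bar y+Ah-y=\sigma(\mu-\ell)$. Since $(\mu,y-\bar y)\ge0$, inequality \eqref{coer} gives
\begin{align}\label{key}
\langle\psi'(h),h\rangle\ge c\|h\|^2+\langle g,h\rangle-\rho\|u\|^2+(\mu-\bar\lambda,u).
\end{align}
Also, $(\mu-\bar\lambda,u)\ge\sigma^{-1}\|u\|^2-m\sigma\|u\|$. If $2\rho\sigma\le1$, the last two terms of \eqref{key} therefore sum to at least $-m^2\sigma^3/2$. Young's inequality for $\langle g,h\rangle$ completes the proof.
\end{proof}

The next proposition is the counterpart of the estimates in~\cite{Ya26}. We include a proof because we need it for all localized KKT points, including those that are not approximate optima.

\begin{proposition}\label{prop}
Let $v\in U$ and $\|\lambda'-\lambda\|<\sigma(v)$, and let $\psi$ be given by \eqref{data} and \eqref{psi}.
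\begin{itemize}
\item[(i)] Every minimizer of $\psi$ on $\nu B_X$ is interior, and there is a minimizing sequence $\{h_k\}\subset\nu B_X$ with $\psi'(h_k)\to0$.
\item[(ii)] Every localized KKT point of ${\rm P}(v,\lambda')$ satisfies $\|(x+d,\mu)-\bar v\|\le C\|v-\bar v\|^2$, with $C$ independent of $v$ and $\lambda'$.
\end{itemize}
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:coer} and~\ref{lem:radial}, $\psi$ increases strictly along rays in the region $\nu/2\le\|h\|\le\nu$. Hence its minimizers, and some minimizing sequence, lie in $\frac\nu2B_X$. Ekeland's principle gives (i).

Now let $\psi'(h)=0$ and $\|h\|\le\nu$, and define $y,\mu,u$ as in the preceding proof. Lemma~\ref{lem:radial} gives $\|h\|\le C\sigma^{3/2}$, and so $\|y-\bar y\|\le\|Ah+\sigma\ell\|\le C\sigma$. By \eqref{open}, each $e\in\varepsilon_0B_Y$ has the form $e=y_0-\bar y-\bar Ak$ with $y_0\in K_0$ and $\|k\|\le1$. Moreover,
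\[
(\mu-\bar\lambda,y_0-\bar y)=(\mu,y_0-\bar y)\le(\mu,y-\bar y)\le(\mu-\bar\lambda,y-\bar y).
\]
Taking the supremum of $(\mu-\bar\lambda,e)$ over $e$ and using $A^*(\mu-\bar\lambda)=-g-Hh$, we get
\[
\varepsilon_0\|\mu-\bar\lambda\|\le\bigl(\|y-\bar y\|+\|A-\bar A\|\bigr)\|\mu-\bar\lambda\|+\|g+Hh\|.
\]
For small $r$, it follows that $\|\mu-\bar\lambda\|\le C(\|h\|+\sigma^2)$, and then $\|u\|\le C\sigma^2$. Now \eqref{key} yields $\|h\|^2\le C\sigma^2(\|h\|+\sigma^2)$. Thus $\|h\|+\|\mu-\bar\lambda\|\le C\sigma^2$, and \eqref{eb} gives (ii).
\end{proof}

\subsection{Generic solvability}
Generic linear perturbations are a classical way to produce minimizers~\cite{St78}. Moving the center, however, perturbs only the variable in $Y$, and changing $\lambda$ also changes $\sigma(v)$ and the Hessian. We will first obtain compactness of the multipliers, and then control the primal variable through $\psi'(h_k)\to0$. We call $G''(x)$ compact if $\{G''(x)(d,d);\,d\in B_X\}$ is relatively compact.

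\begin{theorem}\label{thm:generic}
The following statements hold.
\begin{itemize}
\item[(i)] If $G''(x)$ is compact for all $x$ near $\bar x$, then ${\rm P}(v)$ has a localized local optimum for generic $v\in U$.
\item[(ii)] For arbitrary $G$ and every $v\in U$, problem ${\rm P}(v,\lambda')$ has a localized local optimum for generic $\lambda'$ with $\|\lambda'-\lambda\|<\sigma(v)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\psi_v$ and $\mu_v$ be the functions \eqref{psi} belonging to ${\rm P}(v)$. They depend continuously on $v\in U$, uniformly on $\nu B_X$. Let $S(v,\delta)$ be the set of $\delta$-minimizers of $\psi_v$ on $\nu B_X$. Let $O_n$ consist of those $v\in U$ for which, for some $\delta>0$, finitely many balls of radius less than $1/n$ cover $\mu_v(S(v,\delta))$. Since $S(v',\delta/2)\subset S(v,\delta)$ for $v'$ near $v$, the set $O_n$ is open.

Let $v\in\bigcap_nO_n$, and take $\{h_k\}$ from Proposition~\ref{prop}(i). Then $\{\mu_v(h_k)\}$ is totally bounded. Along a subsequence, it converges in norm, and $h_k\rightharpoonup h\in\nu B_X$ by Lemma~\ref{lem:coer}. Hence
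\[
Hh_k=\psi_v'(h_k)-g-A^*(\mu_v(h_k)-\bar\lambda)
\]
converges in norm, necessarily to $Hh$. Thus $\langle Hh_k,h_k\rangle\to\langle Hh,h\rangle$. The other terms of $\psi_v$ are convex and continuous, so $h$ minimizes $\psi_v$ on $\nu B_X$. It is interior, and therefore gives a localized local optimum. By Baire's theorem, it remains to show that $O_n$ is dense.

Fix a point of $U$ with first component $x$. Let $W$ be an arbitrarily small open ball around its second component, such that $\{x\}\times W\subset U$ and $t(\lambda)=1/(2\sigma(x,\lambda))$ is bounded and Lipschitz on $W$, with Lipschitz constant $b>0$. In the variables $d$ and $u=\sigma(v)(\mu-\lambda)$, the objective of ${\rm P}(v)$ is $\frac{\sigma(v)}2\|\lambda\|^2$ plus
\[
\mathcal J(\lambda;d,u)=\langle f'(x),d\rangle+\tfrac12\langle f''(x)d,d\rangle+(\lambda,\Theta(d,u))+t(\lambda)\|u\|^2,\qquad \Theta(d,u)=u+\tfrac12G''(x)(d,d).
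\]
Choose $R_0$ to bound $\sigma(v)\|\mu_v(h)-\lambda\|$ for $\lambda\in W$ and $h\in\nu B_X$. The set
\[
\mathcal Z=\{(d,u);\ \|x+d-\bar x\|\le\nu,\ G(x)+G'(x)d-u\in K,\ \|u\|\le R_0\}
\]
is bounded and independent of $\lambda$. Each $h\in S(v,\delta)$, with $\mu=\mu_v(h)$, gives a $\delta$-minimizer of $\mathcal J(\lambda;\cdot)$ on $\mathcal Z$.

Let $\varepsilon>0$. Partition $\mathcal Z$ into finitely many nonempty sets $\mathcal Z_i$, on each of which $\|u\|^2$ is within $\varepsilon/b$ of a constant $a_i$. Let $W_i$ consist of those $\lambda\in W$ for which, for some $\delta>0$, the map $\Theta$ sends all $\delta$-minimizers of $\mathcal J(\lambda;\cdot)$ on $\mathcal Z_i$ into one closed ball of radius $3\varepsilon$. As above, $W_i$ is open.

The function $\varphi_i(\lambda)=\inf_{\mathcal Z_i}\mathcal J(\lambda;\cdot)-a_it(\lambda)$ is Lipschitz on $W$. Suppose that it has a Fr\'echet subgradient $\chi$ at $\lambda$, and fix a sufficiently small $s>0$. For every $\varepsilon s$-minimizer $(d,u)$ on $\mathcal Z_i$ and every $e$ with $\|e\|=s$,
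\[
(\chi,e)-\varepsilon s\le\varphi_i(\lambda+e)-\varphi_i(\lambda)\le\varepsilon s+(e,\Theta(d,u))+(\|u\|^2-a_i)\bigl(t(\lambda+e)-t(\lambda)\bigr).
\]
The last term is at most $\varepsilon s$. Hence $\|\Theta(d,u)-\chi\|\le3\varepsilon$, and $\lambda\in W_i$. By (T2), each $W_i$ is dense in $W$, so there is $\lambda\in\bigcap_iW_i$.

A $\delta$-minimizer on $\mathcal Z$ is also a $\delta$-minimizer on the set $\mathcal Z_i$ containing it. Since $G''(x)$ is compact, for small $\delta$ the $u$-components of these points are covered by finitely many balls of radius $4\varepsilon$. As $\mu=\lambda+2t(\lambda)u$, we obtain $(x,\lambda)\in O_n$ once $8\varepsilon\sup_Wt<1/n$. This proves density.

(ii) Fix $v$ and repeat the argument with $\lambda'$ as the parameter and $u=\sigma(v)(\mu-\lambda')$. Now
\[
\mathcal J(\lambda';d,u)=\langle f'(x),d\rangle+\tfrac12\langle L_{xx}(v)d,d\rangle+(\lambda',u)+\tfrac1{2\sigma(v)}\|u\|^2.
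\]
Thus $t$ is constant and $\Theta(d,u)=u$, so the compactness of $G''(x)$ is not needed.
\end{proof}

Item (i) applies to both problems of Theorem~\ref{thm:no}. The first shows that its meager exceptional set can be dense. The second shows that the statement is false without stabilization.

\subsection{Solvability at every iterate}
We next identify situations with no exceptional set. The first theorem shows that the nonatomic measure in Theorem~\ref{thm:no} cannot be avoided.

\begin{theorem}\label{thm:atomic}
If $P_K$ is weakly sequentially continuous, then ${\rm P}(v)$ has a localized KKT point for every $v\in U$. If $K$ is the nonnegative cone of a separable space $Y=L^2(\Omega)$ over a $\sigma$-finite measure, then the following are equivalent:
\begin{itemize}
\item[(i)] for all $X$, $f$, $G$, and $\bar v$ satisfying (A1)--(A3), problem ${\rm P}(v)$ has a KKT point for every $v\neq\bar v$ near $\bar v$;
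\item[(ii)] the measure is purely atomic.
\end{itemize}
\end{theorem}

\begin{proof}
If $P_K$ is weakly sequentially continuous, so is $\psi'$. By Lemma~\ref{lem:coer}, the sequence in Proposition~\ref{prop}(i) has a weakly convergent subsequence. Its limit is a critical point of $\psi$ in $\nu B_X$.

For a purely atomic measure, a bounded sequence converges weakly if and only if it converges on every atom. Hence $P_Ky=y_+$ is weakly sequentially continuous, and (ii) implies (i).

If (ii) fails, then (T1) identifies $Y$ with $L^2(0,1)\times Y_a$, where $Y_a$ belongs to the atomic part. Take the problem of Theorem~\ref{thm:no}(i) on the first factor, add $\frac12\|\cdot\|^2$ on $Y_a$, and let $G$ be the identity. Extending an iterate by zero does not change $\sigma(v)$, and the KKT system splits. Thus (i) fails.
\end{proof}

Optimal control problems have nonatomic measures. However, their derivatives typically consist of a pointwise part and a compact part coming from the state equation. This structure is enough. In the following theorem, a matrix also denotes the associated multiplication operator. The idea of solving an implicit equation through a lower semicontinuous family of pointwise solutions is borrowed from implicit differential equations; see~\cite{BiGo89}.

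\begin{theorem}\label{thm:control}
Let $\Omega\subset\R^N$ be a bounded domain, $X=L^2(\Omega;\R^n)$, $Y=L^2(\Omega;\R^l)$, and $K=\{y;\,a\le y\le b\}$, where the measurable bounds may be infinite. Suppose that there are a nonsingular symmetric matrix $R$ and a matrix $D$ such that $L_{xx}(v)-R$ and $G'(x)-D$ are compact for all $v$ near $\bar v$. Then ${\rm P}(v)$ has a localized KKT point for every $v\in U$.
\end{theorem}

\begin{proof}
Let $K(\omega)\subset\R^l$ be the box with bounds $a(\omega)$ and $b(\omega)$, and take $c,\rho$ from Lemma~\ref{lem:coer}.

\emph{Step 1: pointwise coercivity.} The tangent cone $T(\omega)$ of $K(\omega)$ at $\bar y(\omega)$ takes finitely many values, and $T$ contains every $L^2$ function with values in $T(\omega)$ almost everywhere. Suppose that $T(\omega)=T_0$ on a set of positive measure. Choose subsets $\Omega_k$ of this set with $0<|\Omega_k|\to0$. For $\xi\in\R^n$, the functions $|\Omega_k|^{-1/2}1_{\Omega_k}\xi$ tend weakly to zero. Inserting them into \eqref{hom} and using compactness gives $\xi^\top R\xi+\rho\dist(D\xi,T_0)^2\ge c|\xi|^2$. Hence, for almost every $\omega$,
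\begin{align}\label{point}
\xi^\top R\xi+\rho|\bar y(\omega)+D\xi-y|^2\ge c|\xi|^2\qquad(\xi\in\R^n,\ y\in K(\omega)).
\end{align}

\emph{Step 2: the pointwise subproblem.} Fix $v\in U$ and $\sigma=\sigma(v)$. For $p\in\R^n$ and $q\in\R^l$, consider
\[
\phi(\xi)=\tfrac12\xi^\top R\xi+p^\top\xi+\tfrac1{2\sigma}\dist(\bar y(\omega)+q+D\xi,K(\omega))^2.
\]
Let $y$ be the projection of $\bar y(\omega)+q+D\xi$ onto $K(\omega)$, and put $w=\bar y(\omega)+q+D\xi-y$. From $w^\top(y-\bar y(\omega))\ge0$, we get $w^\top D\xi\ge\frac12(|w|^2-|q|^2)$. If $4\rho\sigma\le1$, then \eqref{point} gives
\[
\nabla\phi(\xi)^\top\xi\ge c|\xi|^2-\rho|w-q|^2+p^\top\xi+\frac{|w|^2-|q|^2}{2\sigma}\ge c|\xi|^2-|p||\xi|-\frac{|q|^2}\sigma.
\]
Thus $\phi$ attains its minimum, and all its critical points satisfy
\begin{align}\label{growth}
|\xi|\le C_\sigma(|p|+|q|).
\end{align}
Each critical point solves one of at most $3^l$ linear systems, according to which bounds are violated. The matrix of such a system is $R+\sigma^{-1}D_I^\top D_I$, where $D_I$ consists of some rows of $D$. The polynomial $s\mapsto\det(R+sD_I^\top D_I)$ does not vanish at $0$, so all these matrices are nonsingular when $r$ is small.

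Consequently, $\phi$ has finitely many critical points. The set $S(\omega,p,q)$ of its local minimizers is thus nonempty and finite, and each of them is strict. Strict local minimizers persist under locally uniform perturbations of $\phi$. Therefore $S(\omega,\cdot,\cdot)$ is lower semicontinuous.

\emph{Step 3: a continuous selection.} For $(p,q)\in X\times Y$, let $\mathcal S(p,q)$ be the set of measurable $h$ with $h(\omega)\in S(\omega,p(\omega),q(\omega))$ almost everywhere. The solutions of the linear systems in Step~2 are finitely many measurable functions of $\omega$, each defined where the bounds involved are finite. The set on which one of them is a local minimizer is measurable, because local minimality can be tested with rational increments. In view of \eqref{growth}, $\mathcal S(p,q)$ is a nonempty subset of $X$. It is decomposable and closed in $L^1$.

Let $(p_k,q_k)\to(p,q)$ and $h\in\mathcal S(p,q)$. Among the finitely many candidates, choose $h_k(\omega)\in S(\omega,p_k(\omega),q_k(\omega))$ nearest to $h(\omega)$, breaking ties in a fixed order. Every subsequence of $(p_k,q_k)$ has a further subsequence that converges almost everywhere and is dominated in $L^2$. Along it, $h_k\to h$ in $X$ by Step~2 and \eqref{growth}. Hence $\mathcal S$ is lower semicontinuous.

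By (T3), $\mathcal S$ has a continuous selection $\mathfrak s\colon X\times Y\to L^1$. Using \eqref{growth} and dominated convergence along subsequences again, we see that $\mathfrak s$ is continuous into $X$.

\emph{Step 4: a homotopy.} Take the data \eqref{data} with $\lambda'=\lambda$, put $E=A-D$, and define
\[
(H_t,A_t)=\begin{cases}(R+2\rho t^2E^*E,\ D+tE)&\mbox{if }0\le t\le1,\\ ((2-t)H_1+(t-1)H,\ A)&\mbox{if }1\le t\le2.\end{cases}
\]
For $t\le1$, integration of \eqref{point} shows that \eqref{coer} holds on all of $X$ with constants $c$ and $2\rho$. For $t\ge1$, it holds on $\nu B_X$ with the same constants, by Lemma~\ref{lem:coer} and convex combination. Let $\psi_t$ and $\mu_t$ be the functions \eqref{psi} for $(H_t,A_t,g,\ell,\sigma)$, and set
\[
\Phi_t(h)=\mathfrak s\Bigl(g-A_t^*\bar\lambda+(H_t-R)h+(A_t-D)^*\mu_t(h),\ \ \sigma\ell+(A_t-D)h\Bigr).
\]
Since $E$ and $H-R$ are compact, the map $(t,h)\mapsto\Phi_t(h)$ is continuous and has relatively compact range on $[0,2]\times\nu B_X$.

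At a fixed point of $\Phi_t$, the pointwise equation $\nabla\phi=0$ is exactly $\psi_t'(h)=0$. By Lemma~\ref{lem:radial}, there is no fixed point with $\|h\|=\nu$, provided that $r$ is small. The map $\Phi_0$ is constant on $X$, so its value is a critical point of $\psi_0$. As \eqref{coer} holds on all of $X$ for $t=0$, the same lemma places this value in the interior of $\nu B_X$. Hence $I-\Phi_2$ has Leray-Schauder degree $1$ on that ball, and $\psi_2=\psi$ has a critical point there.
\end{proof}

Theorem~\ref{thm:control} covers, for example, two nonnegative controls with the cost $\frac12\int(x_1^2+4x_1x_2+x_2^2)$, which penalizes their simultaneous use. It cannot be proved by minimization, as the following variant of the example in~\cite{Wa22} shows. Let $f$ be this cost plus $\frac12\|\mathcal V(x_1-x_2)\|^2$, with $\mathcal V$ compact and injective, and let $G$ be the identity. At $x=0$ and $\lambda\equiv(t,t)$, with $t>0$ small,
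\[
\psi(h)=\int_\Omega\phi(h)+\tfrac12\|\mathcal V(h_1-h_2)\|^2,
\]
where $\phi$ is symmetric in its two arguments, is nonnegative on the diagonal, and has a negative minimum. Oscillation between two mirror minimizers gives $\inf\psi=|\Omega|\min\phi$, and this value is not attained. By needle variations and the convexity of the second term, every local minimizer would be global. Thus ${\rm P}(v)$ has no local optimum.

We finish with the consequence for the exact method.

\begin{corollary}
Let $v_0\in U$. Whenever $v_k\ne\bar v$, one can choose $\lambda_k'$ with $\|\lambda_k'-\lambda_k\|<\sigma(v_k)$, arbitrarily close to $\lambda_k$, such that ${\rm P}(v_k,\lambda_k')$ has a localized KKT point $(d_k,\mu_k)$. For all such choices, the iterates $v_{k+1}=(x_k+d_k,\mu_k)$ reach $\bar v$ or converge to it quadratically. If $P_K$ is weakly sequentially continuous, or in the setting of Theorem~\ref{thm:control}, one can always take $\lambda_k'=\lambda_k$.
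\end{corollary}

\begin{proof}
Reduce $r$ so that $Cr\le\frac12$ in Proposition~\ref{prop}(ii). Then the iterates stay in $U\cup\{\bar v\}$ and have the stated rate. The steps exist by Theorems~\ref{thm:generic}(ii), \ref{thm:atomic}, and~\ref{thm:control}.
\end{proof}

\section{Conclusions}\label{sec:con}
The approximate solutions in~\cite{Ya26} cannot in general be replaced by exact ones, even if one asks only for KKT points and the constraints are pointwise bounds. The finite-dimensional theorem of~\cite{Bo94} likewise has no exact analogue in $L^2$. Stabilization, which was designed for degenerate constraints, has a second effect in infinite dimensions: it makes the subproblems generically solvable where the ordinary ones can be unsolvable on an open dense set.

Theorem~\ref{thm:generic}(i) concerns a single subproblem, and does not assert that all unperturbed iterates exist for a generic starting point. We leave that question open, together with the necessity of the compactness of $G''$ in that theorem and of the nonsingularity of $R$ in Theorem~\ref{thm:control}.

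\end{document}
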